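# The Cost of the Best Linear Unbiased Estimate from Contingency Tables with Unequal Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

Agencies that use differential privacy often publish overlapping noisy tables, which must then be reconciled. Awan, Edwards, Bartholomew and Sillers compute the best linear unbiased estimate (BLUE) efficiently when the noise variance is constant within each table, and they leave unequal variances and invariants open. We give a deterministic algorithm that returns the exact BLUE and the exact variance of every estimated count, for any family of tables and any uncorrelated noise. We show that 1) its cost is given by an explicit formula, which for every family and all table dimensions is optimal up to a constant among sparse Cholesky methods, in any basis and any order; 2) the cost is linear for hierarchical families, while for every other family the variances are as hard as matrix multiplication; 3) for a non-hierarchical family that includes the detailed table, $n$ counts take $O(n^{\omega\beta})$ operations and $O(n^{2\beta})$ memory, where $\omega$ is the matrix multiplication exponent and $1/\beta$ is a fractional transversal number of the family; and 4) when $\beta>1/2$, an algorithm of any kind with exponent below $2\beta$ would solve general sparse linear systems in subquadratic time.

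## 1. Introduction

A differentially private release such as the 2020 Decennial Census measures one population through many contingency tables and perturbs every count separately. The published tables therefore disagree on their common margins. The best linear unbiased estimate (BLUE) removes the disagreement with the least possible variance, and its standard errors give confidence intervals for the true counts. At the scale of a census, the obstacle is computing it.

Awan et al. (2024) overcome this obstacle with their SEA BLUE algorithm, provided that all counts in a table have the same variance. That assumption fails when geographies receive different privacy budgets, and when particular counts are *invariants*, known without noise. SEA BLUE can then be arbitrarily far from optimal. The exact alternative they analyze is a matrix projection, which can require quadratic memory. They list unequal variances, invariants and multiple geographies as open problems.

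We study the question behind all three: once the variances are arbitrary, what does the BLUE cost, and how does the answer depend on which tables were published? Our algorithm imposes agreement between tables in decreasing order of the size of their common margin. We prove that:

1. It returns the BLUE and all of its variances, at a cost that can be read off from the table dimensions (Theorem 4).
2. For every family of tables and all dimensions, no choice of constraints, parametrization or elimination order gives a Cholesky factorization that is cheaper by more than a constant factor (Theorem 11).
3. The cost is linear when the family is hierarchical. For any other family, computing the variances is as hard as multiplying matrices (Theorems 8 and 12).
4. When the detailed table is observed, the worst-case cost is governed by one number $\beta$ attached to the family. If $\beta>1/2$, the problem contains every sparse linear system of size $cn^\beta$, even with variances restricted to $0$ and $1$ (Theorem 8 and Corollary 14).

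If the variances depend on only some of the variables, then only those variables matter (Corollary 10). In particular, privacy budgets that vary over nested geographies can be handled exactly in linear time. All proofs are in the appendix.

### 1.1 Related Work

Hay et al. (2010) gave a two-pass estimator for counts on a tree. Cumings-Menon and Zhuravlev (2024) and Ghazi et al. (2026) extend it to a tree of geographies with a covariance matrix at each node. The latter also treat equality constraints and exploit the symmetry among race categories. Xiao et al. (2023) and Lebeda et al. (2025) use orthogonal decompositions of marginal tables under symmetric noise. Corollary 10 combines that known decomposition with our algorithm.

We build on block Gaussian elimination and on the recursion for selected entries of an inverse (Erisman and Tinney, 1975). Bates et al. (2025) order the grouping factors of a mixed model by size, which keeps the first block free of fill. Pandolfi et al. (2024) exhibit crossed designs with dense Cholesky factors. Minimizing fill is NP-hard in general (Yannakakis, 1981), while for grids nested dissection is optimal up to a constant (George, 1973; Hoffman et al., 1973). Theorem 11 is the counterpart of this last result for contingency tables, and it also permits a change of basis. Its random paths are in the spirit of Valiant and Brebner (1981).

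De Loera and Onn (2006) showed that three-way tables with fixed margins represent all linear programs. Kyng and Zhang (2017) and Ding et al. (2022) reduce general linear systems to other structured ones. Theorem 13 adds a quantitative statement for each family of tables: it embeds systems of the same order of size as the largest matrix that our algorithm inverts in the worst case. Musco et al. (2018) reduce triangle detection to accurate effective resistances, and Theorem 12 is an exact relative of that result. Hierarchical families appear in database theory as hierarchical queries (Dalvi and Suciu, 2007).

## 2. Background and Notation

### 2.1 Linear Algebra

We count exact arithmetic operations and comparisons on real numbers. Let $\omega\in[2,3]$ be any exponent such that $d\times d$ matrices can be multiplied in $O(d^\omega)$ operations and $O(d^2)$ memory. Ordinary multiplication gives $\omega=3$. One may take $\omega=2.372$ (Alman et al., 2025), and a recent preprint allows any $\omega>9/4$ (OpenAI, 2026).

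A *generalized inverse* of a symmetric matrix $H$ will mean a symmetric $Z$ with $HZH=H$. Let $H$ be positive semidefinite with blocks $H_{11},H_{12},H_{22}$, let $D$ be a generalized inverse of $H_{11}$, and put $X=DH_{12}$. The range of $H_{12}$ lies in that of $H_{11}$, so $H_{11}X=H_{12}$ and

$$H=\begin{pmatrix}I&0\\X^\top&I\end{pmatrix}\begin{pmatrix}H_{11}&0\\0&H'\end{pmatrix}\begin{pmatrix}I&X\\0&I\end{pmatrix},\qquad H'=H_{22}-H_{12}^\top X.$$

Thus $H'$ is positive semidefinite. If $Z'$ is a generalized inverse of $H'$, then

$$Z=\begin{pmatrix}D+XZ'X^\top&-XZ'\\-Z'X^\top&Z'\end{pmatrix}\tag{1}$$

is one of $H$. Applying (1) recursively to halves gives a generalized inverse of a matrix of order $d$ in $O(d^\omega)$ operations.

### 2.2 Contingency Table Notation

We follow the notation of Awan et al. (2024). The set of variables is $\mathcal A$, and $A\in\mathcal A$ has $|A|\ge1$ levels. A *table* is a set $S\subseteq\mathcal A$. Its counts $Y^S_v$ are indexed by $v\in V^S=\prod_{A\in S}\{1,\dots,|A|\}$, and $v[R]$ is the restriction of $v$ to $R\subseteq S$. We call $\mathcal A$ the *detailed table* and its indices *cells*.

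The *plan* $\mathcal O$ is the list of the $m\ge2$ observed tables, with repeats allowed. The *shape* is the list of sizes $|A|$. There are $n=\sum_{S\in\mathcal O}|V^S|$ observed counts. Constants in $O(\cdot)$ depend on the plan, but never on the shape or the variances.

An array of $n$ counts is *self-consistent* if it consists of margins of a single real detailed table. These arrays form a subspace $\mathcal L\subseteq\mathbb R^n$.

Give each $\mathbb R^{|A|}$ an orthonormal basis whose first vector is constant. Products of these vectors form a basis for detailed tables, indexed by $\xi\in V^{\mathcal A}$. Write $\operatorname{supp}\xi=\{A:\xi_A\neq1\}$. The $S$-margin of a detailed table determines, and is determined by, its coefficients with $\operatorname{supp}\xi\subseteq S$. It follows that *real tables that agree pairwise on their common margins are margins of one detailed table*. We call this the extension property.

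### 2.3 Differential Privacy

Our procedures use only the published counts and their public variances. They are post-processing, so they preserve whatever privacy guarantee the release has.

## 3. Problem Setup and Theoretical BLUE

We observe $\widetilde Y=Y+\text{noise}$, where $Y\in\mathcal L$ is fixed and unknown. We assume:

- **(A1′)** The noise has mean zero and a known finite covariance $\Sigma$. Counts with variance zero are allowed, and are called invariants.
- **(A2)** The noise is uncorrelated, so $\Sigma$ is diagonal.

We do not assume equal variance within tables, which is condition (A3) of Awan et al. (2024).

The *scope* of a pair of observed tables $\{S,T\}$ is $R=S\cap T$. For $v\in V^R$, the *link* $v$ of this pair is the set of counts of $S$ and of $T$ whose index restricts to $v$. Its *link vector* equals $+1$ on those counts of $S$, $-1$ on those counts of $T$, and $0$ elsewhere. Let $C$ be the matrix whose rows are all the link vectors. By the extension property, its null space is $\mathcal L$. The next lemma is the Gauss–Markov theorem in a form that allows invariants and redundant constraints.

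**Lemma 1.** *Let $Z$ be a generalized inverse of $H=C\Sigma C^\top$. The BLUE of $Y$ and its covariance are*

$$\hat Y=\widetilde Y-\Sigma C^\top ZC\widetilde Y,\qquad \operatorname{Cov}(\hat Y)=\Sigma-\Sigma C^\top ZC\Sigma.$$

*The estimate is self-consistent and reproduces every invariant. The same holds for any other matrix $C$ with null space $\mathcal L$.*

**Example 2 (Toy Example).** Awan et al. (2024) consider $\mathcal O=\{\{A\},\{A,B\}\}$ with binary variables. The first row has margin variance $1$ and cell variances $11$. The second has margin variance $11$ and cell variances $1$. There are two links, and $H=\operatorname{diag}(23,13)$. The estimated row totals are uncorrelated, with variances $22/23$ and $22/13$. The grand total therefore has variance about $2.65$, where SEA BLUE gives $8$.

## 4. Largest-First Algorithm for BLUE

We factor $H$ one pair of tables at a time. Section 4.1 defines the order, Section 4.2 gives the algorithm, and Section 4.3 evaluates its cost.

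### 4.1 Ordering the Constraints

**Definition 3 (Largest-First Order).** List the $M=\binom m2$ pairs of tables as $P_1,\dots,P_M$, so that their scopes satisfy $|V^{R_1}|\ge\dots\ge|V^{R_M}|$. If the detailed table is observed, fix one copy of it and break ties in favor of pairs containing that copy.

Regard the pairs as edges of a graph on $\mathcal O$. Let $\mathcal C_j$ be the connected component containing $P_j$ when only the edges $P_1,\dots,P_j$ are present. Define

$$K_j=\bigcap_{S\in\mathcal C_j}S,\qquad N_j=\{i\ge j:P_i\text{ contains a table of }\mathcal C_j\},\qquad b_j=\max_{i\in N_j}|V^{R_i\setminus K_j}|.$$

For $2\le q\le3$, put

$$\Phi_q=\sum_{j=1}^M|V^{R_j}|\,b_j^{\,q-1}.$$

Every table in $\mathcal C_j$ contains the variables in $K_j$. Step $j$ therefore separates into independent problems, one for each combination of levels of those variables. Each problem meets at most $b_j$ links of any pair not yet eliminated.

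### 4.2 Forward and Backward Passes

Partition $H$ into blocks $H_{il}$ according to the pairs. For $l\in N_i$, call the entry $(v,w)$ of block $(i,l)$ *retained* if $v$ and $w$ agree on $K_i\cap R_l$. The algorithm computes only retained entries and their transposes. Below, $i$ and $l$ range over $N_j\setminus\{j\}$.

**Algorithm 1 (Largest-First Elimination).**

1. Form $H=C\Sigma C^\top$ and $\rho=C\widetilde Y$.
2. *Forward pass.* For $j=1,\dots,M$, compute a generalized inverse $D_j$ of $H_{jj}$, one diagonal block at a time. Then set
$$X_{jl}=D_jH_{jl},\qquad H_{il}\leftarrow H_{il}-H_{ji}^\top X_{jl},\qquad \rho_l\leftarrow\rho_l-X_{jl}^\top\rho_j.$$
3. *Backward pass.* For $j=M,\dots,1$, set
$$\lambda_j=D_j\rho_j-\sum_iX_{ji}\lambda_i,\qquad Z_{jl}=-\sum_iX_{ji}Z_{il},\qquad Z_{jj}=D_j-\sum_iX_{ji}Z_{ji}^\top.$$
4. Return $\hat Y=\widetilde Y-\Sigma C^\top\lambda$. For a count with noise variance $\sigma^2$ and column $c$ in $C$, return the variance $\sigma^2-\sigma^4c^\top Zc$.

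**Theorem 4 (Exact Estimates and Variances).** *Assume (A1′) and (A2). For every plan and every shape, Algorithm 1 returns the BLUE and the variances of all $n$ estimates, using $O(n+\Phi_\omega)$ operations and $O(n+\Phi_2)$ memory.*

Under normal noise, one run thus gives exact $z$-intervals for all observed counts. An unobserved detailed table is never formed.

**Example 5.** Take all margins of five variables with $2,2,42,63$ and $116$ levels. This is the shape of the Demographic and Housing Characteristics table in Awan et al. (2024), and $n=2{,}897{,}856$. The matrix projection inverts a matrix of order $1{,}227{,}744$. The largest matrix that Algorithm 1 inverts has order $10{,}584$, whatever the variances are.

**Remark 6 (Unobserved Margins).** A margin $R$ of an observed table $S$ is estimated by summing $\hat Y^S$. To obtain its variances, add $R$ to the plan with variance zero, and use $D_j=0$ at every pair containing it. Its links are then carried along but never imposed. If $P_j=\{S,R\}$, the variances form the diagonal of the Schur complement $H_{jj}-\sum_{i,l}H_{ji}Z_{il}H_{jl}^\top$, with the blocks left by the forward pass. Lemma 15 evaluates this within the bounds for the enlarged plan.

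### 4.3 Complexity of a Plan

**Definition 7.** A plan is *hierarchical* if, for any two variables, the sets of tables containing them are nested or disjoint. For a plan that contains $\mathcal A$, define

$$\beta(\mathcal O)=\max_{\mathcal F,\,x}\ \min_{S\in\mathcal F}x(S),\qquad\text{where }x(S)=\sum_{A\in S}x_A.$$

The maximum is over nonempty $\mathcal F\subseteq\mathcal O$ and weights $x_A\ge0$ with $x(\mathcal A)\le1$ and $x(\bigcap\mathcal F)=0$.

Equivalently, $1/\beta$ is the least fractional transversal number of a subfamily after its common variables are deleted. Nested tables give $\beta=0$, and two incomparable tables force $\beta\ge1/2$.

**Theorem 8 (Worst-Case Cost).** *Fix a plan and $q\in[2,3]$. The following bounds hold uniformly over shapes.*

1. *If the plan is hierarchical, then $\Phi_q=O(n)$.*
2. *If every table has at most $r$ variables, where $r\ge2$, then $\Phi_q=O(n^{q(1-1/r)})$.*
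3. *If $\mathcal A\in\mathcal O$, then $n+\Phi_q=O(n^{\max\{1,q\beta\}})$. This order is attained by a sequence of shapes with $n\to\infty$.*

**Example 9.** In each row below, the detailed table is also observed.

| Observed margins | $\beta$ | Operations | Memory |
|---|---|---|---|
| nested margins | $0$ | $n$ | $n$ |
| all one-way margins | $1/2$ | $n^{\omega/2}$ | $n$ |
| $AB,\ BC,\ CD$ | $1/2$ | $n^{\omega/2}$ | $n$ |
| $ABC,\ ABD,\ A,\ B$ | $1/2$ | $n^{\omega/2}$ | $n$ |
| $AB,\ BC,\ AC$ | $2/3$ | $n^{2\omega/3}$ | $n^{4/3}$ |
| all margins of $k\ge2$ variables | $1-1/k$ | $n^{\omega(1-1/k)}$ | $n^{2-2/k}$ |

In the fourth row with $C$ and $D$ binary, both $\mathcal L$ and $\mathcal L^\perp$ have dimension of order $n$. The matrix projection then uses order $n^\omega$ operations and $n^2$ memory, the squares of our bounds.

**Corollary 10 (Partially Equal Variances).** *Suppose that the variance of a count depends only on its table and on the levels of the variables in a set $\mathcal G$. Let $\mathcal O'$ be the plan with tables $S\cap\mathcal G$, for $S\in\mathcal O$. Allowing square roots, the BLUE and its variances can be computed*

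1. *in $O(n)$ operations if $\mathcal O'$ is hierarchical, and*
2. *in $O(n^{\max\{1,\omega\beta(\mathcal O')\}})$ operations if $\mathcal A\in\mathcal O$.*

The case $\mathcal G=\emptyset$ is the setting of SEA BLUE. If $\mathcal G$ consists of state, county within state, and so on, then $\mathcal O'$ is nested. Budgets may then differ arbitrarily between geographies, and state totals may be invariants, at linear cost. Our product notation makes the branching regular. For irregular branching, the same reduction leaves scalar problems on the geographic tree, which is the setting of the tree methods in Section 1.1.

## 5. Lower Bounds

We first show that the formula $\Phi_q$ is optimal among Cholesky methods. We then give two reductions that apply to algorithms of any kind.

### 5.1 Optimality Among Cholesky Methods

A *formulation* is a matrix $Q$, with one column for each count, whose null space or whose row space is $\mathcal L$. In the first case $Q$ lists constraints, and one factors $Q\Sigma Q^\top$. In the second it lists parameters, and one factors $Q\Sigma^{-1}Q^\top$. This covers every fixed basis, including Fourier and analysis-of-variance bases.

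Join two rows of $Q$ if both are nonzero in some column. For generic variances, this graph is the pattern of the matrix to be factored. Eliminate the rows in any order, each time joining all later neighbors of the eliminated row. The result is the *filled graph*. Let $c(r)$ be one plus the number of later neighbors of row $r$ in it, and put

$$W_q=\sum_rc(r)^{q-1}.$$

Then $W_2$ is the number of structural nonzeros in the Cholesky factor, and $W_3$ is the usual operation count.

**Theorem 11 (Optimality for Every Plan and Shape).** *For every plan, shape, formulation, elimination order and $q\in[2,3]$,*

$$W_q\ge\frac{\Phi_q}{M(9m)^q}.$$

*For $Q=C$ in the largest-first order, $W_q\le M^{q-1}\Phi_q$.*

When the detailed table is observed, the pairs containing it already define $\mathcal L$. The corresponding part of $H$ has the form of the precision matrix of a crossed random effects model with interactions. Theorem 11 therefore also shows that ordering grouping factors by size is optimal, up to a constant, on complete factorial layouts.

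### 5.2 Variances and Matrix Multiplication

**Theorem 12.** *Fix a plan that is not hierarchical. Two real $d\times d$ matrices can be multiplied using $O(d^2)$ operations and two computations of the variances of the BLUE, on instances with $n=O(d^2)$. The noise variances can be taken positive and arbitrarily close to equal within each table.*

Thus, unless matrices can be multiplied in $d^{2+o(1)}$ operations, exact variances are available in nearly linear time precisely for the hierarchical plans. For plans with $\beta=1/2$, Theorems 4, 8 and 12 show that the optimal exponent is exactly half that of matrix multiplication.

### 5.3 Estimates and General Linear Systems

The *size* of an integer matrix is the total number of binary digits in its nonzero entries.

**Theorem 13.** *Suppose that $\mathcal A\in\mathcal O$, and that $\mathcal F\subseteq\mathcal O$ consists of at least three pairwise incomparable tables with intersection $K$. There are constants $L,c>0$ with the following property. Let every variable have at least $L$ levels, and let $G$ be a nonsingular integer matrix of size*

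$$s\le c\min_{S\in\mathcal F}|V^{S\setminus K}|.$$

*For any vector $h$, one can construct in expected time $O(n)$ an instance, with all variances in $\{0,1\}$, in which specified entries $\hat\theta$ of the BLUE satisfy $G\hat\theta=h$.*

*If variance $0$ is replaced by $\delta>0$, then $\|G\hat\theta-h\|_\infty\le\sqrt\delta\,(nU)^{O(1)}\|G^{-1}h\|_\infty$, where $U$ is the largest absolute entry of $G$.*

**Corollary 14.** *Suppose that $\mathcal A\in\mathcal O$ and $\beta>1/2$. An algorithm that computes the BLUE for this plan in $O(n^\gamma)$ operations, with $\gamma\ge1$, solves every nonsingular integer system of size $s$ in expected $O(s^{\gamma/\beta})$ operations.*

The best bound we know for general sparse systems is quadratic, by conjugate gradients in exact arithmetic; see Kelner (2026) for bit complexity. Unless that exponent can be improved, the exponent of the BLUE lies between $2\beta$ and $\omega\beta$. The two ends coincide if matrix multiplication has exponent $2$. The last part of Theorem 13 shows that the obstruction does not depend on exact invariants. For polynomially bounded data and inverse polynomial accuracy, polynomial variance ratios suffice.

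## 6. Discussion and Future Work

Under equal variances, every fixed plan can be processed in linear time. Under arbitrary variances, the choice of plan determines the cost, and an agency can evaluate $\Phi_q$ before drawing any noise. Invariants can be included exactly, as Awan et al. (2024) expected. Theorem 13 shows, however, that invariants on individual counts can by themselves produce general linear systems.

Several questions remain. The superlinear lower bound for unrestricted algorithms is conditional, and for $\beta>1/2$ it leaves a gap between $2\beta$ and $\omega\beta$. Theorems 4, 11 and 12 do not need the detailed table, but the formula in terms of $\beta$ does. Theorem 11 concerns structural fill, so iterative methods may be faster on particular instances. We have not studied floating point behavior, where redundant constraints and invariants call for numerical rank decisions. Correlated noise and variables binned differently across tables are also outside our results.

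## Appendix A. Summary of Notation

| Notation | Meaning |
|---|---|
| $\mathcal O,\ m,\ n$ | plan, number of tables, number of counts |
| $\mathcal L$ | space of self-consistent arrays |
| $P_j,\ R_j,\ M$ | $j$th pair of tables, its scope, number of pairs |
| $\mathcal C_j,\ K_j$ | component at step $j$, variables common to its tables |
| $N_j$ | remaining pairs that meet $\mathcal C_j$ |
| $b_j,\ \Phi_q$ | quantities in Definition 3 |
| $W_q$ | storage ($q=2$) and work ($q=3$) of a Cholesky factorization |

## Appendix B. Proofs and Technical Details

**Proof of Lemma 1.** The matrices $H$ and $C\Sigma$ have the same range, so $C\Sigma=HE$ for some $E$. Since $\widetilde Y-Y$ lies in the range of $\Sigma$, the vector $C\widetilde Y$ lies in the range of $H$. Hence $C\hat Y=C\widetilde Y-HZC\widetilde Y=0$. Counts with variance zero are unchanged, and $\hat Y$ is unbiased because $CY=0$. Moreover,

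$$\operatorname{Cov}(\hat Y,C\widetilde Y)=E^\top H-E^\top HZH=0.$$

Any other linear unbiased estimator differs from $\hat Y$ by a linear map that vanishes on $\mathcal L$, that is, by a linear function of $C\widetilde Y$. Its covariance is therefore at least that of $\hat Y$. Finally, $\operatorname{Cov}(\hat Y)=\operatorname{Cov}(\hat Y,\widetilde Y)$, which is the stated formula. ∎

The next lemma shows that elimination stays within the retained entries and consists of dense matrix products.

**Lemma 15.** *Let $j\le i\le l$ with $i,l\in N_j$. Consider the triples $(u,v,w)\in V^{R_j}\times V^{R_i}\times V^{R_l}$ for which $(u,v)$ and $(u,w)$ are retained.*

1. *In every such triple, $(v,w)$ is retained.*
2. *Given arrays indexed by two of the pairs $(u,v)$, $(u,w)$ and $(v,w)$, their product can be summed over these triples into an array indexed by the third, using $O(\Phi_\omega)$ operations and $O(\Phi_2)$ memory.*

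*Proof.* Since $P_i$ meets $\mathcal C_j$, we have $\mathcal C_j\subseteq\mathcal C_i$. Thus $l\in N_i$ and $K_i\subseteq K_j\cap R_i$. Both $v$ and $w$ agree with $u$ on $K_j\cap R_i\cap R_l$, which contains $K_i\cap R_l$. This proves part 1.

Put $J=K_j\cap(R_i\cup R_l)$. A triple is specified by four free indices:

$$u[J],\qquad u[R_j\setminus J],\qquad v[R_i\setminus K_j],\qquad w[R_l\setminus K_j].$$

Each of the three pairs determines $u[J]$. For each value of $u[J]$, the required sum is therefore one rectangular matrix product in the other three indices.

Over all values of $u[J]$, the arrays indexed by $(u,v)$ and $(u,w)$ have at most $|V^{R_j}|b_j$ entries. By part 1, the array indexed by $(v,w)$ has at most $|V^{R_i}|b_i$ entries. The smallest dimension $d$ of the products satisfies $d\le|V^{R_l\setminus K_j}|\le\min\{b_j,b_i\}$.

Cutting a rectangular product into square products of order $d$ costs $O(d^{\omega-2})$ times the size of the largest of its three matrices. The total is $O(|V^{R_j}|b_j^{\omega-1}+|V^{R_i}|b_i^{\omega-1})$. ∎

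**Proof of Theorem 4.** Each count lies in $m-1$ links, so step 1 takes $O(n)$ operations once storage is initialized. Suppose that links $v$ of $P_i$ and $w$ of $P_l$ share a count, with $i\le l$. Then the pairs share a table, so $l\in N_i$. Also $v$ and $w$ agree on $R_i\cap R_l\supseteq K_i\cap R_l$. Hence every nonzero entry of $H$ is retained, and so is every entry of $Z$ used in step 4. There are $O(\Phi_2)$ retained entries.

Suppose that all nonzero entries are retained at the start of step $j$. Then $H_{jj}$ has $|V^{K_j}|$ diagonal blocks, each of order $|V^{R_j\setminus K_j}|\le b_j$. Computing $D_j$ takes $O(|V^{R_j}|b_j^{\omega-1})$ operations. The products $D_jH_{jl}$ and $H_{ji}^\top X_{jl}$ are sums of the kind in Lemma 15. They create only retained entries and cost $O(\Phi_\omega)$.

The backward recursions are formula (1) applied repeatedly. They define a generalized inverse $Z$ of the original $H$, and they give $\lambda=ZC\widetilde Y$. A retained entry $Z_{jl}(u,w)$ requires $Z_{il}(v,w)$ only when $(u,v)$ is retained. By Lemma 15, that entry is retained and so is already available, and the sum costs $O(\Phi_\omega)$. The same applies to $Z_{jj}$. Lemma 1 completes the proof. ∎

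**Proof of Theorem 8.** Put $x_A=\log|A|/\log n$, so that $x(S)\le1$ for every $S\in\mathcal O$. Fix $j$ and write $K=K_j$ and $b=\log b_j/\log n$. The $j$th term of $\Phi_q$ is $n$ raised to the power $x(R_j)+(q-1)b$.

We use the following observation twice. If $A\notin K$ belongs to a table of $\mathcal C_j$, then by connectivity some pair $P_t=\{S,T\}$ in $\mathcal C_j$, with $t\le j$, has $A\in S\setminus T$.

1) Suppose that $i\in N_j$ and that some $A\in R_i\setminus K$ has at least two levels. Take $P_t$ as in the observation, and let $B\in R_t$. The tables containing $B$ include $S$, which contains $A$, and $T$, which does not. As the plan is hierarchical, every table containing $A$ contains $B$, and so $B\in R_i$. Thus $R_t\subseteq R_i\setminus\{A\}$. This gives $|V^{R_t}|<|V^{R_i}|$, contradicting $t\le i$. Hence $b_j=1$ for all $j$.

2) Assume $b>0$, and let $i\in N_j$ attain $b_j$. Among the variables outside $K$ that occur in $\mathcal C_j$, let $A$ have the largest weight, $a$. With $P_t$ as in the observation,

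$$b\le x(R_j)\le x(R_t)\le1-a.$$

We also have $b\le(r-1)a$. This is immediate if $R_i\setminus K$ has fewer than $r$ variables. Otherwise $R_i\setminus K$ is an entire table of $\mathcal C_j$, so $K=\emptyset$ and $b\le x(R_t)\le(r-1)a$. The exponent is therefore at most

$$1-a+(q-1)\min\{(r-1)a,\ 1-a\}.$$

This is largest at $a=1/r$, where it equals $q(1-1/r)$. Terms with $b=0$ have exponent at most $1\le q(1-1/r)$.

3) By the rule for ties, a pair $\{S,T\}$ of other tables comes after both $\{\mathcal A,S\}$ and $\{\mathcal A,T\}$. Hence $\mathcal A\in\mathcal C_j$, every $S\in\mathcal C_j$ has $x(S)\ge x(R_j)$, and every other table $T$ has $x(T)\le x(R_j)$.

Put $\kappa=x(K)$ and $d=x(R_j)-\kappa$. A pair in $N_j$ with both tables in $\mathcal C_j$ contributes at most $d$ to $b$. A pair containing $T\notin\mathcal C_j$ contributes no more than $\{\mathcal A,T\}$ does. So there are two cases.

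- If $b=d$, let $\mathcal F=\mathcal C_j$. Obtain $x'$ from $x$ by setting the weights on $K$ to zero.
- If $b=x(T\setminus K)>d$ for some $T\notin\mathcal C_j$, let $\mathcal F=\mathcal C_j\cup\{T\}$. The inequality $x(T)\le d+\kappa$ gives $b-d\le x(K\setminus T)$. Obtain $x'$ by setting the weights on $K\cap T$ to zero and lowering those on $K\setminus T$ to a total of $b-d$.

In both cases $x'$ vanishes on $\bigcap\mathcal F$, and $x'(S)\ge b$ for every $S\in\mathcal F$. The weight removed is $\eta=\kappa-(b-d)\in[0,1]$. The definition of $\beta$ gives $b\le\beta(1-\eta)$, and therefore

$$x(R_j)+(q-1)b=\eta+qb\le\eta+q\beta(1-\eta)\le\max\{1,q\beta\}.$$

For sharpness, assume $\beta>0$ and let $\mathcal F$ and $x$ attain $\beta$, so that $x(\mathcal A)=1$. Replace $\mathcal F$ by its distinct minimal members, which changes neither its intersection nor the objective. For any fixed $L\ge1$, take

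$$|A|=L\lceil t^{x_A}\rceil,\qquad t\to\infty.\tag{2}$$

Then $n=\Theta(t)$. Let $P_j$ be the last of the pairs $\{\mathcal A,S\}$ with $S\in\mathcal F$. We have $|V^{R_j}|\ge t^\beta$, and $|V^{K_j}|=O(1)$ because $K_j\subseteq\bigcap\mathcal F$. Hence $b_j=\Omega(t^\beta)$ and $\Phi_q=\Omega(n^{q\beta})$. ∎

**Proof of Corollary 10.** Transform each observed table along its variables outside $\mathcal G$, using the bases of Section 2.2. With Helmert bases, running sums do this in $O(n)$ operations. The variances are constant along the transformed directions, so the noise stays uncorrelated and keeps the same variances.

For $\xi\in V^{\mathcal A\setminus\mathcal G}$, the corresponding coefficients of the detailed table form a table on $\mathcal G$. These tables are unconstrained and unrelated to one another. An observed table $S$ measures a known nonzero multiple of the $(S\cap\mathcal G)$-margin of the $\xi$th one exactly when $\operatorname{supp}\xi\subseteq S$.

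The problem thus separates into problems whose plans are sublists of $\mathcal O'$ and whose sizes sum to $n$. A sublist of a hierarchical plan is hierarchical. If $\mathcal A\in\mathcal O$, each sublist contains $\mathcal G$ and has $\beta$ at most $\beta(\mathcal O')$. Apply Theorems 4 and 8 to each problem, and transform back.

Estimates for different $\xi$ are uncorrelated, and their variances depend on $\xi$ only through $R=\operatorname{supp}\xi$. Summing squared basis entries shows that $\operatorname{Var}(\hat Y^S_v)$ is the sum of these variances over $R\subseteq S\setminus\mathcal G$, with weights $\prod_{A\in R}(|A|-1)/|V^{S\setminus\mathcal G}|$. This takes $O(1)$ operations per count. ∎

The proof of Theorem 11 uses three lemmas. Fix a formulation $Q$ and an elimination order. A *split* is a partition of the counts into two sides. Its *boundary* is the set of rows of $Q$ that have nonzero entries on both sides. A split *cuts* a link if the link has counts on both sides.

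**Lemma 16.** *For any set of at least two marked counts, there is a split that has at least a third of them on each side and whose boundary is a clique of the filled graph.*

*Proof.* The filled graph is chordal. Its maximal cliques can therefore be arranged as a tree in which the cliques containing any given row form a subtree (Gavril, 1974). The support of each column of $Q$ is a clique. Attach each count as a leaf to a node containing its support. Replace nodes by paths of copies so that all degrees are at most three.

Some edge of this tree has at least a third of the marked leaves on each side. Otherwise, direct every edge toward the side with more than two thirds. A sink cannot be a marked leaf, and each of its at most three branches holds less than a third, which is impossible.

Use such an edge as the split. A boundary row belongs to cliques on both sides of the edge, where a leaf is assigned the clique to which it was attached. By the subtree property, the row belongs to the clique at either end of the edge. ∎

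**Lemma 17.** *Take distinct links of a single pair of tables, and for each link $v$ a split that cuts it. The splits may differ. Then there are distinct rows $r(v)$ such that $r(v)$ lies in the boundary of the split for $v$.*

*Proof.* Let the pair be $\{S,T\}$, and let $z_v\in\mathcal L^\perp$ be the link vector. Let $\Pi_v$ be the coordinate projection onto one side of the split for $v$.

Choose two counts of link $v$ on opposite sides. By the extension property, there is $y_v\in\mathcal L$ whose $S$ and $T$ tables vanish outside these two counts and are nonzero on them. Scale it so that $z_v^\top\Pi_vy_v=1$. Distinct links of the pair are disjoint, so

$$z_w^\top\Pi_vy_v=y_w^\top\Pi_vz_v=\mathbf 1\{v=w\}.$$

Suppose that $Q$ has null space $\mathcal L$. The vector

$$u_v=Q\Pi_vy_v=-Q(I-\Pi_v)y_v$$

is supported on the boundary of the split for $v$. Writing $z_w=Q^\top a_w$ gives $a_w^\top u_v=\mathbf 1\{v=w\}$, so the $u_v$ are linearly independent. If $Q$ has row space $\mathcal L$, exchange the roles of $y$ and $z$.

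In either case, the matrix with columns $u_v$ has a nonzero maximal minor. A nonzero term in its expansion assigns distinct rows $r(v)\in\operatorname{supp}u_v$. ∎

**Lemma 18.** *If $a$ distinct rows each lie in a clique of the filled graph with at least $z$ vertices, then $W_q\ge(a/2)(z/2)^{q-1}$.*

*Proof.* Call a row heavy if $c(r)\ge z/2$. In a clique of size $z'\ge z$, the first $\lfloor z'/2\rfloor+1$ rows to be eliminated are heavy. So each of the $a$ rows is either heavy or a later neighbor of at least $z/2$ heavy rows. One of these alternatives holds for at least $a/2$ of them. Either way, the sum of $c(r)$ over heavy rows is at least $az/4$. Multiplying by $(z/2)^{q-2}$ gives the result. ∎

**Proof of Theorem 11.** For the upper bound, Lemma 15 shows that all fill is retained. A link of $P_j$ therefore has $c(r)\le Mb_j$.

For the lower bound, it suffices to show for each $j$ that

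$$W_q\ge|V^{R_j}|\,b_j^{q-1}/(9m)^q.\tag{3}$$

Both $\mathcal L$ and $\mathcal L^\perp$ have dimension at least $|V^{R_j}|$, so $Q$ has at least that many rows. This settles the case $b_j=1$.

Otherwise, write $K=K_j$, let $i\in N_j$ attain $b_j$, and let $S$ be a table of $P_i$ that lies in $\mathcal C_j$. For each $g\in V^K$, mark the counts of $S$ whose index restricts to $g$. There are at least $b_j\ge2$ of them. Let split $g$ be given by Lemma 16, with boundary $B_g$.

*Step 1: the boundaries contain many distinct rows.* Choose a closed walk $S=S_0,S_1,\dots,S_\ell=S$ that visits all of $\mathcal C_j$, uses only edges among $P_1,\dots,P_j$, and has $\ell\le2m-2$. The scopes $T_t=S_{t-1}\cap S_t$ have intersection $K$, and each satisfies $|V^{T_t}|\ge|V^{R_j}|$.

Draw cells $e,e'$ independently and uniformly, subject to $e[K]=e'[K]=g$. Put $e_0=e$. For $t\ge1$, let $e_t$ agree with $e$ on $T_1\cap\dots\cap T_t$ and with $e'$ elsewhere. Then $e_\ell=e'$, and each $e_t$ has the same distribution as $e$.

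The cells $e_{t-1}$ and $e_t$ agree on $T_t$. Thus the count $e_{t-1}[S_{t-1}]$ of $S_{t-1}$ and the count $e_t[S_t]$ of $S_t$ lie in a common link. This link is uniform among the links of $\{S_{t-1},S_t\}$ that restrict to $g$.

The first and last counts of this sequence fall on opposite sides of split $g$ with probability at least $4/9$. When they do, one of the $\ell$ links is cut. Averaging over $g$, there is a step $t$ for which at least a fraction $2/(9m)$ of the links $v\in V^{T_t}$ are cut by split $v[K]$. Lemma 17 gives

$$\Big|\bigcup_gB_g\Big|\ge\frac{2|V^{R_j}|}{9m}.$$

*Step 2: every boundary is large.* Fix $g$ and draw $e,e'$ as before. Independently draw $g'\in V^K$, uniformly among the indices that agree with $g$ on $K\cap R_i$. Let $\bar e$ and $\bar e'$ be the cells obtained from $e$ and $e'$ by replacing $g$ with $g'$.

Move from the count $e[S]$ to $\bar e[S]$, then follow the sequence of Step 1 to $\bar e'[S]$, and then move to $e'[S]$. The first and last moves each stay within a link of $P_i$, and that link is uniform among $|V^{R_i\setminus K}|=b_j$ links. The link at step $t$ of the middle part is uniform among

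$$\frac{|V^{T_t}|}{|V^{K\cap R_i}|}\ge\frac{|V^{R_i}|}{|V^{K\cap R_i}|}=b_j$$

links. There are at most $2m$ moves, and split $g$ separates the endpoints with probability at least $4/9$. So split $g$ cuts at least $2b_j/(9m)$ links of a single pair. By Lemma 17, $|B_g|\ge2b_j/(9m)$.

Each $B_g$ is a clique. Lemma 18 with $a\ge2|V^{R_j}|/(9m)$ and $z=2b_j/(9m)$ now gives (3). ∎

**Proof of Theorem 12.** There are variables $A$ and $B$ such that one table contains both, one contains only $A$ of the two, and one contains only $B$. Give all other variables one level. The plan then consists of copies of a two-way table, its row margin, its column margin, and possibly its total. Observing $r$ copies with variance $r\sigma^2$ is equivalent to observing one with variance $\sigma^2$, so we may assume one copy of each. Give the total, if present, variance $1$.

Let $N=3d$, $\tau=1/(8N)$ and $0<\alpha\le\tau$. Given a symmetric $N\times N$ matrix $E$ with spectral norm at most $\alpha$, put $F=(\alpha I\ \ E)$. Let $J$ be the $N\times2N$ matrix of ones. Take the cell variances to be

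$$\begin{pmatrix}\tau J+F/2&\tau J-F/2\\ \tau J-F/2&\tau J+F/2\end{pmatrix}.$$

They lie within $\alpha/2$ of $\tau$, with row sums $1/2$ and column sums $1/4$. Give the row margins variance $1/2+\alpha^2$ and the column margins variance $3/4$.

Apply Lemma 1 with one constraint for each marginal count, equating it to the sum of its cells. Then $H$ is positive definite, and we put $Z=H^{-1}$. The matrix $H$ is invariant under exchanging the two halves of the rows and of the columns simultaneously. On vectors that change sign under this exchange, it acts as

$$\begin{pmatrix}(1+\alpha^2)I&F\\F^\top&I\end{pmatrix}.$$

The upper right block of the inverse of this matrix is $-(I-E^2)^{-1}F$. Its $(a,b)$ entry equals $Z_{ab}-Z_{ab'}$, where $b'$ is the column exchanged with $b$.

The variance of the estimate for cell $(a,b)$ reveals $c^\top Zc$, where $c$ indicates row $a$, column $b$ and the total, if present. Subtract the same quantity for cell $(a,b')$. By symmetry, all terms cancel except $2(Z_{ab}-Z_{ab'})$. One computation of the variances therefore yields $\Psi=(I-E^2)^{-1}$ and $\Psi E$, and hence $\Psi+\Psi E=(I-E)^{-1}$.

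The symmetric matrix $I-\Psi$ has norm at most $\alpha^2/(1-\alpha^2)\le\alpha$. A second computation, with $I-\Psi$ in place of $E$, yields $\Psi^{-1}=I-E^2$. Finally, to multiply $E_1$ by $E_2$, take $E$ to be a small multiple of

$$\begin{pmatrix}0&E_1&0\\E_1^\top&0&E_2\\0&E_2^\top&0\end{pmatrix}.$$

The upper right block of $E^2$ is a known multiple of $E_1E_2$. ∎

For Theorem 13 we use the following case of the algorithmic local lemma of Moser and Tardos (2010, Theorem 1.2), obtained by giving each event a weight equal to twice its probability. Suppose that finitely many bad events are determined by independent random variables. Suppose also that, for each bad event, the bad events sharing a variable with it, including itself, have total probability at most $1/4$. Then repeatedly resampling the variables of a bad event that holds reaches an assignment with no bad event. The expected number of resamplings is at most four times the sum of the probabilities of all bad events.

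**Proof of Theorem 13.** Put $f=|\mathcal F|\ge3$.

*Step 1: a normal form.* By repeated doubling, $G\theta$ can be computed from $\theta$ with $O(s)$ signed additions. Introduce an unknown and a defining equation for each addition, and equate the outputs to $h$. Replace an unknown that occurs more than three times by a chain of equal copies.

The new system has a unique solution and $O(s)$ terms, each with coefficient $\pm1$. Each equation has at most three terms, and each unknown occurs at most three times. A doubling counts as two terms.

*Step 2: a labeled graph.* We build a bipartite graph $\Gamma$ of *cell vertices* and *count vertices*. Each count vertex has a label in $\mathcal F$ and prescribes the sum of its neighbors. Start with a cell vertex for each unknown. Add a count vertex for each equation, with an arbitrary label and with the right-hand side as its prescribed sum. Call these initial vertices *terminals*.

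For each term, join its unknown $e_0$ to its equation $c_{\ell+1}$ by a new path

$$e_0,\ c_1,\ e_1,\ \dots,\ c_\ell,\ e_\ell,\ c_{\ell+1},$$

called a *wire*, in which $c_1,\dots,c_\ell$ prescribe the sum zero. Then $e_\ell$ carries $(-1)^\ell$ times the value of $e_0$. Choose $\ell\in\{2f+2,2f+3\}$ to match the sign of the term.

Give different labels to the first count vertices of the wires that leave one unknown. Continue cyclically through $\mathcal F$ up to $c_{\ell-1}$, and give $c_\ell$ a label different from those of $c_{\ell-1}$ and $c_{\ell+1}$. Both choices are possible because $f\ge3$. The labels have two properties:

- The neighbors of any cell vertex have distinct labels.
- Any $f+1$ consecutive vertices among $c_1,\dots,c_\ell$ carry every label.

For $A\notin K$, let $\Gamma_A$ be $\Gamma$ without the count vertices whose label omits $A$. Some label omits $A$, so a component of $\Gamma_A$ contains no whole wire. It therefore has at most one terminal and $O(1)$ vertices, and any path in it has at most $2f+1$ count vertices. Every cycle of $\Gamma$ has at least $4f+4$ count vertices. Hence a path in $\Gamma_A$ and a path in $\Gamma_B$ with the same endpoints must coincide.

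We claim that if a count vertex $c$ with label $S$ is not adjacent to a cell vertex $e$, then they lie in different components of $\Gamma_A$ for some $A\in S\setminus K$. The set $S\setminus K$ is nonempty by incomparability. If the claim fails, a single path from $c$ to $e$ lies in $\Gamma_A$ for all $A\in S\setminus K$. Every label on this path contains $S$, and so equals $S$. But the path has two count vertices with a common neighbor, and their labels differ. This proves the claim.

*Step 3: placing the graph in the table.* For each $A\notin K$ and each component of $\Gamma_A$, draw an independent uniform level of $A$. Give the variables in $K$ level $1$. Each cell vertex now names a cell, and each count vertex with label $S$ names a count of table $S$. That count contains the cells named by its neighbors.

For nonadjacent $c$ and $e$, call it a bad event if the count named by $c$ contains the cell named by $e$. By the claim, its probability is at most $1/L$. If $c$ and $e$ share no component of any $\Gamma_A$, its probability is $1/|V^{S\setminus K}|$, where $S$ is the label of $c$.

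Each bad event involves $O(1)$ components, each with $O(1)$ vertices. Each vertex shares a component with $O(1)$ of the $O(s)$ other vertices. So the bad events that share a random variable with a given one have total probability

$$O\Big(\frac1L+\frac{s}{\min_{S\in\mathcal F}|V^{S\setminus K}|}\Big).$$

This is at most $1/4$ for suitable constants in the statement. The local lemma then gives an assignment with no bad event after an expected $O(s)$ resamplings. Each resampling moves $O(1)$ vertices. Keeping a list of the vertices placed at each observed count lets us locate bad events in constant time per resampling. The expected total time is $O(n)$.

Distinct vertices of $\Gamma$ have distinct neighborhoods, since there is no $4$-cycle and no two terminals share a neighbor. In the absence of bad events, distinct vertices therefore name distinct cells or counts, and their incidences are exactly those of $\Gamma$.

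*Step 4: the instance.* Make every unnamed cell an invariant with value zero. Make every count named by a count vertex an invariant with its prescribed sum. Give all other counts variance $1$ and observed value $0$.

The invariants are equivalent to the system of Step 1, so exactly one self-consistent array $Y^*$ satisfies them. By Lemma 1, the BLUE equals $Y^*$, and it contains $G^{-1}h$.

Now replace variance $0$ by $\delta$. The BLUE minimizes the weighted sum of squared residuals over $\mathcal L$. Comparing it with $Y^*$ shows that each former invariant has a residual of at most

$$\sqrt\delta\,\|Y^*\|_2\le\sqrt\delta\,(nU)^{O(1)}\|G^{-1}h\|_\infty.$$

Each equation of $\Gamma$ thus holds up to $n+1$ times this error. The errors add along wires, copies and partial sums, and the doublings for one entry of $G$ amplify them by $O(U)$. This gives the stated bound on $G\hat\theta-h$. ∎

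**Proof of Corollary 14.** Let $\mathcal F$ and $x$ attain $\beta$, and replace $\mathcal F$ by its distinct minimal members. A single member would give $\beta=0$. Two members are disjoint outside their intersection, and would give $\beta\le1/2$. So $\mathcal F$ consists of at least three incomparable tables.

For the shape (2), we have $n=\Theta(t)$ and $|V^{S\setminus K}|\ge t^\beta$ for every $S\in\mathcal F$. Apply Theorem 13 with $t=(s/c)^{1/\beta}$. ∎

## References

J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu and R. Zhou. More asymmetry yields faster matrix multiplication. *SODA*, 2025.

J. Awan, A. Edwards, P. Bartholomew and A. Sillers. Best linear unbiased estimate from privatized contingency tables. arXiv:2409.04387, 2024.

D. Bates, P. M. Alday and A. H. Kokandakar. Mixed-model log-likelihood evaluation via a blocked Cholesky factorization. arXiv:2505.11674, 2025.

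R. Cumings-Menon and P. Zhuravlev. Least squares estimation for hierarchical data. arXiv:2404.13164, 2024.

N. Dalvi and D. Suciu. The dichotomy of conjunctive queries on probabilistic structures. *PODS*, 2007.

J. A. De Loera and S. Onn. All linear and integer programs are slim 3-way transportation programs. *SIAM Journal on Optimization*, 17, 2006.

M. Ding, R. Kyng, M. Probst Gutenberg and P. Zhang. Hardness results for Laplacians of simplicial complexes via sparse-linear equation complete gadgets. arXiv:2202.05011, 2022.

A. M. Erisman and W. F. Tinney. On computing certain elements of the inverse of a sparse matrix. *Communications of the ACM*, 18, 1975.

F. Gavril. The intersection graphs of subtrees in trees are exactly the chordal graphs. *Journal of Combinatorial Theory, Series B*, 16, 1974.

A. George. Nested dissection of a regular finite element mesh. *SIAM Journal on Numerical Analysis*, 10, 1973.

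B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi and A. Sealfon. Denoising the US Census: Succinct block hierarchical regression. arXiv:2603.10099, 2026.

M. Hay, V. Rastogi, G. Miklau and D. Suciu. Boosting the accuracy of differentially private histograms through consistency. *Proceedings of the VLDB Endowment*, 3, 2010.

A. J. Hoffman, M. S. Martin and D. J. Rose. Complexity bounds for regular finite difference and finite element grids. *SIAM Journal on Numerical Analysis*, 10, 1973.

J. A. Kelner. Solving linear systems in $\widetilde O(mn\log\frac\kappa\epsilon)$ bit operations. arXiv:2609.38101, 2026.

R. Kyng and P. Zhang. Hardness results for structured linear systems. arXiv:1705.02944, 2017.

C. J. Lebeda, A. Nikolov and H. Tang. Weighted Fourier factorizations: Optimal Gaussian noise for differentially private marginal and product queries. arXiv:2512.21499, 2025.

R. A. Moser and G. Tardos. A constructive proof of the general Lovász local lemma. *Journal of the ACM*, 57, 2010.

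C. Musco, P. Netrapalli, A. Sidford, S. Ubaru and D. P. Woodruff. Spectrum approximation beyond fast matrix multiplication: Algorithms and hardness. *ITCS*, 2018.

OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

A. Pandolfi, O. Papaspiliopoulos and G. Zanella. Conjugate gradient methods for high-dimensional GLMMs. arXiv:2411.04729, 2024.

L. G. Valiant and G. J. Brebner. Universal schemes for parallel communication. *STOC*, 1981.

Y. Xiao, G. He, D. Zhang and D. Kifer. An optimal and scalable matrix mechanism for noisy marginals under convex loss functions. *NeurIPS*, 2023.

M. Yannakakis. Computing the minimum fill-in is NP-complete. *SIAM Journal on Algebraic and Discrete Methods*, 2, 1981.
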